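\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textnormal{(\arabic*)}}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\sE{\mathsf{E}}
\def\sP{\mathsf{P}}
\def\sW{\mathsf{W}}
\def\sD{\mathsf{D}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\ii{\mathrm{i}}
\def\wto{\rightharpoonup}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{Universality without the echo state property for quantized reservoirs with i.i.d.\ weights}
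\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that echo state networks with i.i.d.\ internal weights and a quantized activation are universal, without any stability condition. The activation is an arbitrary non-constant step function. The reservoir matrix may be dense, sparse or heavy-tailed, and its scale is arbitrary. Under mild conditions on the input weights and biases, every continuous causal time-invariant operator is, with high probability, approximated by a single linear readout in mean square over every sufficiently long time window. The bound holds simultaneously for all inputs, all initial states and all positions of the window. It covers noise-free chaotic and multistable networks. For atomless weights, we show that the echo state property fails with probability tending to one. The approximation survives rounding errors and a small fraction of faulty neurons, and it can be attained by online learning.
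\end{abstract}

\section{Introduction}

An echo state network \cite{jaeger} turns inputs $u_t\in[-1,1]^d$ into outputs $y_t\in\R$ through a state $s_t\in\R^n$:
\begin{equation}\label{esn}
\begin{cases}
s_t=\phi(Ws_{t-1}+Vu_t+b),\\
y_t=a\cdot s_t .
\end{cases}
\end{equation}
The usual recipe \cite{guide} is to fill $W,V,b$ with independent random numbers, rescale $W$ to a chosen spectral radius, and fit $a$ alone. A basic task of the theory is to explain why this suffices.

The universality theorems of \cite{go18,go21} let all the weights depend on the target. Universality with random internal weights was obtained by Gonon, Grigoryeva and Ortega \cite{ggo} for the ReLU function, and by Li and Yang \cite{ly} for general continuous activations. In both works, the random numbers are assembled into a matrix that implements a delay line. Li and Yang ask whether universality extends to weights drawn directly from a simple distribution. Their paper also suggests a second question. It dispenses with the echo state property, which says that the input history determines the state, and uses only that the relevant states are close to each other. How much stability does a reservoir need?

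This question cannot be avoided when the activation takes finitely many values. That is the case for binary and quantized reservoirs \cite{bn,bsl,vla}, and for any activation evaluated in finite precision. Mean-field calculations indicate that large dense binary networks are chaotic at every coupling strength, so that flipping one neuron eventually changes a positive fraction of the state \cite{amari,keup}. They also suggest that such networks can still compute \cite{keup,bauer}. These calculations go back to \cite{amari,dp}, and their validity over long times is a classical difficulty \cite{ayk}. The rigorous mean-field theory of \cite{ms} fixes the time horizon and takes the initial state independent of the weights. The kernel limit of \cite{dong} redraws the weights at each step. Neither describes a fixed reservoir that has been running for an arbitrarily long time.

In this paper, we answer both questions for quantized activations: direct i.i.d.\ sampling is universal, and no stability is needed. Given a continuous causal time-invariant operator $F$ and $\epsilon>0$, we show that a large network has, with high probability, a readout $a$ such that
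\[
\frac1T\sum_{t=t_0+1}^{t_0+T}|a\cdot s_t-F(u)_t|^2\le\epsilon^2
\]
for every input $u$, every solution $s$ of (\ref{esn}), every $t_0$, and every $T$ above a constant independent of $n$ (Theorem \ref{main}). If $V$ and $b$ are Gaussian, all that we ask of the i.i.d.\ matrix $W$ is that its row sums have a non-degenerate limit law. In particular, every positive spectral radius is allowed (Corollary \ref{radius}).

The closest work is \cite{ly}. Our sampling has no designed structure and does not depend on the target. Two solutions with the same input may disagree on half of the neurons forever (Remark \ref{bistable}), and the same readout is accurate on both. Unlike the stochastic reservoirs of \cite{ehlers}, our networks contain no noise and are read from a single run. The result has three limitations. The error is averaged inside each window, whereas \cite{ly} bounds it at each time. A smooth activation is covered only after rounding, although the precision is arbitrary. Finally, the proof uses compactness and gives no explicit bound on $n$.

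The proof has two parts. First, a trajectory of any length is determined by the input and $O(n)$ bits, so it can exploit only a bounded amount of information per neuron about the weights. When the population statistics recur, we replace the state by a random rounding of its average, and show that the future of the new trajectory reveals this rounding. Its information cost is therefore negligible, which forces the mean-field equation. Second, we show that the mean-field state determines the whole input history, and that linear readouts suffice to extract it. Neither part uses forgetting. First-moment entropy inequalities of the kind we use come from the theory of random regular graphs \cite{bowen,bs}. The passage from weak limits to exchangeable variables follows the subsequence principle \cite{aldous}. The density proof starts from the Hahn--Banach argument of \cite{hornik,ly}.

\subsection{Notations}

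We write $[n]=\{1,\dots,n\}$ and $\Z_-=\{0,-1,\dots\}$. A random variable is \emph{simple} if it takes finitely many values. Conditional entropy and relative entropy are denoted by $H(\cdot\,|\,\cdot)$ and $D(\cdot\,\|\,\cdot)$. We use their standard properties, including the inequality
\begin{equation}\label{event}
P(B)\log\frac1{Q(B)}\le D(P\|Q)+\log2
\end{equation}
for any event $B$. Weak convergence in $L^2$ is denoted by $\wto$.

\section{Quantized reservoirs with i.i.d.\ weights}

The targets are the same as in \cite{go18,ly}. An operator $F:([-1,1]^d)^\Z\to\R^\Z$ is \emph{continuous causal time-invariant} if $F(u)_t=F^*(\dots,u_{t-1},u_t)$ for a function $F^*$ on $([-1,1]^d)^{\Z_-}$ that is continuous in the product topology. The network (\ref{esn}) has the \emph{echo state property} if each input indexed by $\Z_-$ admits exactly one solution indexed by $\Z_-$.

Throughout, the activation is a step function
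\[
\phi=\phi_0+\sum_{j=1}^J\Delta_j1_{[\tau_j,\infty)},\qquad J\ge1,\quad \tau_1<\dots<\tau_J,\quad \Delta_j\ne0 .
\]
It need not be monotone. Its set of values is $A=\{\alpha_1,\dots,\alpha_k\}$, and $M=\max_j|\alpha_j|$. We write $\theta_i=(v_i,b_i)\in\R^{d+1}$ for the $i$-th row of $(V,b)$.

\begin{assumption}\label{weights}
The entries of $W$ are i.i.d., with a law that may depend on $n$, and $\sum_{j\le n}W_{1j}$ converges in distribution to a law that is not a point mass. The $\theta_i$ are i.i.d.\ and independent of $W$. Their law $\mu$ does not depend on $n$ and has a density, which is positive on $O\times I$ for a nonempty open set $O\subseteq\R^d$ and a nonempty open interval $I$.
\end{assumption}

By \cite[Sections XVII.1--2]{feller}, the convergence of the row sums implies
\begin{equation}\label{levy}
n\big(1-\mathbb{E}e^{\ii yW_{11}}\big)\to\Psi(y)=\frac{g^2y^2}2-\ii\bar gy+\int\big(1-e^{\ii wy}+\ii wy1_{|w|\le1}\big)\,\Pi(dw)
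\end{equation}
for some $g\ge0$, $\bar g\in\R$ and L\'evy measure $\Pi$, and the limit law has characteristic function $e^{-\Psi}$. The function $\Psi$ is continuous, $\operatorname{Re}\Psi(y)\ge g^2y^2/2$ and $|\Psi(y)|=O(1+y^2)$. It is not affine, since the limit is not a point mass.

The next assumption ensures that the input can influence the state.

\begin{assumption}\label{reach}
At least one of the following holds.
\begin{enumerate}
\item $I=\R$.
\item Either $g>0$ or the support of $\Pi$ contains a neighborhood of $0$, and
\begin{equation}\label{silent}
\mu\big(\phi(v\cdot u+b)\ne0\big)>0\quad\text{for all }u\in[-1,1]^d.
\end{equation}
\end{enumerate}
\end{assumption}

Condition (\ref{silent}) is necessary for universality: if it fails, then $s\equiv0$ is a solution for some constant input. Gaussian $V,b$ satisfy the first alternative. Uniform $V,b$ obeying (\ref{silent}) satisfy the second for each of the following reservoirs:
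\begin{itemize}
\item dense matrices $W_{ij}=\bar g/n+g\xi_{ij}/\sqrt n$, where $g>0$ and $\xi_{ij}$ has any fixed law with mean zero and variance one;
\item sparse matrices whose entries are nonzero with probability $c/n$, for any $c>0$, with nonzero entries Gaussian or uniform on a symmetric interval, of any scale;
\item matrices with Cauchy entries of scale $c/n$, for any $c>0$.
\end{itemize}

We allow the recursion to be evaluated with errors.

\begin{definition}[Trajectory]
Let $\eta\ge0$. A sequence $s_0,\dots,s_T\in A^n$ is an \emph{$\eta$-trajectory} with input $u$ if, for each $t\in[T]$,
\[
s_t=\phi(Ws_{t-1}+Vu_t+b+e_t),
\]
where $|e_{t,i}|\le\eta(1+|(Ws_{t-1})_i|)$ for all but at most $\eta n$ indices $i$.
\end{definition}

Every window of every solution of (\ref{esn}) is a $0$-trajectory after a shift of time. An initial state in $\R^n$ enters $A^n$ after one step.

\section{Universal approximation}

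This section proves the following theorem.

\begin{theorem}\label{main}
Suppose Assumptions \ref{weights} and \ref{reach} hold. Let $F$ be a continuous causal time-invariant operator and $\epsilon,\delta\in(0,1)$. There is an integer $N$ such that, for each $n\ge N$, the following holds with probability at least $1-\delta$. There exists $a\in\R^n$ with $\|a\|_\infty\le N/n$ such that
\begin{equation}\label{bound}
\frac1T\sum_{t=1}^T|a\cdot s_t-F(u)_t|^2\le\epsilon^2
\end{equation}
for all $T\ge N$, all $u\in([-1,1]^d)^\Z$ and all $(1/N)$-trajectories $s_0,\dots,s_T$ with input $u$.
\end{theorem}

The input, the initial state and the errors may all be chosen with knowledge of the weights and the readout. There is no upper bound on $T$ in terms of $n$.

\subsection{An entropy inequality}

We realize the networks of all sizes on one probability space. To neuron $i$ we attach auxiliary variables $U_i^1,U_i^2,\dots$, uniform on $[0,1]$ and independent of everything else. They are used only in the proof. Let $\bar\mu$ be the law of $\Theta_i=(\theta_i,U_i^1,U_i^2,\dots)$. For a labeling $X\in[p]^n$ of the neurons, put
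\[
G_i(X)=\Big(\Theta_i,\Big(\sum_{j:X_j=\beta}W_{ij}\Big)_{\beta\in[p]}\Big).
\]
We view $G_i(X)$ as a point of the compact metrizable space $\mathbb{G}_p$ obtained by replacing each copy of $\R$ by $[-\infty,\infty]$. For fixed $X$, these points are i.i.d. Their law $\gamma_X^n$ depends only on the \emph{type} of $X$, that is, on how often each label occurs.

\begin{lemma}\label{first}
Almost surely, for all $p$ and all continuous $\psi:[p]\times\mathbb{G}_p\to\R$,
\[
\limsup_{n\to\infty}\max_{X\in[p]^n}\Big\{\frac1n\sum_{i=1}^n\psi(X_i,G_i(X))-\log\sum_{\beta=1}^p\int e^{\psi(\beta,\cdot)}d\gamma_X^n\Big\}\le0 .
\]
\end{lemma}
\begin{proof}
By separability, it suffices to treat one $p$ and one $\psi$. Put $z_X(\beta)=\int e^{\psi(\beta,\cdot)}d\gamma_X^n$ and $Z_X=\sum_\beta z_X(\beta)$. By independence,
\[
\mathbb{E}\sum_X\prod_{i=1}^n\frac{e^{\psi(X_i,G_i(X))}}{Z_X}=\sum_X\prod_{i=1}^n\frac{z_X(X_i)}{Z_X}\le(n+1)^p .
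\]
Indeed, the labelings of one type share the probability vector $z_X/Z_X$, so together they contribute at most one. By Markov's inequality and the Borel--Cantelli lemma, almost surely every product on the left is at most $(n+1)^{p+2}$ for large $n$. Taking logarithms gives the claim.
\end{proof}

We now pass to an infinite network that retains every state of the finite ones. Fix a realization for which Lemma \ref{first} holds, a sequence of sizes $n_N\to\infty$, and a non-principal ultrafilter on the indices $N$. Let $\Lim$ denote the limit along it, and let $\Omega$ be the ultraproduct of the sets $[n_N]$. Maps $f_N$ from $[n_N]$ into a compact metric space define a map $f=\Lim f_N$ on $\Omega$ by $f((i_N)_N)=\Lim f_N(i_N)$. Loeb's construction \cite{loeb,es} gives a complete probability measure $\sP$ on $\Omega$, with expectation $\sE$, that has two properties.
\begin{itemize}
\item Each such $f$ is measurable. If the $f_N$ are real and uniformly bounded, then $\sE f=\Lim n_N^{-1}\sum_if_N(i)$.
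\item Each measurable map from $\Omega$ into a finite set or a compact interval is almost surely a limit of maps into the same set.
\end{itemize}
A point of $\Omega$ should be thought of as a neuron. From now on, random variables live on $\Omega$, and $\sigma$-algebras contain the null sets. We write $\Theta=(\theta,U^1,U^2,\dots)$, with $\theta=(v,b)$, for the limit of the maps $i\mapsto\Theta_i$.

For a simple $f:\Omega\to\R^p$, let $\Gamma_f$ be the law on $\R^p$ with characteristic function $\lambda\mapsto\exp(-\sE\Psi(\lambda\cdot f))$. It is the limit law that $Wf$ would have if $f$ were independent of $W$. For a fixed finite set of values, $\Gamma_f$ is a weakly continuous function of the law of $f$.

\begin{lemma}\label{field}
There is a linear map $\sW$ from simple real variables to real variables such that $\sW f=\Lim Wf_N$ almost surely, whenever the $f_N$ take values in a fixed finite set and $f=\Lim f_N$ almost surely. Apply $\sW$ coordinatewise to vectors, and define, for simple $f$ and $X$,
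\[
\sD(f)=D\big(\Law(\Theta,\sW f)\,\big\|\,\bar\mu\otimes\Gamma_f\big),\qquad
\cG_X=\sigma\big(\Theta,(\sW1_{X=\beta})_\beta\big).
\]
If $f$ is a function of $X$, then $\sD(f)\le H(X\,|\,\cG_X)$. In particular, $\Theta$ has law $\bar\mu$.
\end{lemma}
\begin{proof}
Let $X=\Lim X_N$ with $X_N\in[p]^{n_N}$, let $G=\Lim G(X_N)$, and put $e=(1_{X=\beta})_{\beta\in[p]}$. By (\ref{levy}), the laws $\gamma_{X_N}^{n_N}$ converge weakly along the ultrafilter to $\gamma=\bar\mu\otimes\Gamma_e$. With $\upsilon$ the uniform law on $[p]$, Lemma \ref{first} gives
\[
\sE\psi(X,G)-\log\int e^\psi\,d(\upsilon\otimes\gamma)\le\log p
\]
for all continuous $\psi$. By the Donsker--Varadhan formula, the supremum of the left side is $D(\Law(X,G)\|\upsilon\otimes\gamma)$. By the chain rule, this equals $D(\Law(G)\|\gamma)+\log p-H(X|G)$. Hence
\begin{equation}\label{entropy}
D(\Law(G)\|\gamma)\le H(X|G).
\end{equation}
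In particular, $\Law(G)$ is absolutely continuous with respect to $\gamma$. So the coordinates of $G$ are almost surely finite, and the coordinate of a label of probability zero vanishes almost surely. Applied to common refinements of labelings, this shows that $\Lim Wf_N$ is finite, depends only on $f$, and is linear in $f$, up to null sets.

If $f$ is a function of $X$, then it is a linear image of $e$. The same linear map takes $\sW e$ to $\sW f$ and $\Gamma_e$ to $\Gamma_f$. The bound follows from (\ref{entropy}) by data processing. For the last claim, take $X$ constant.
\end{proof}

Refining $X$ can improve the bound, because it enlarges $\cG_X$. We therefore define
\[
\cost(X)=\inf\{H(X'\,|\,\cG_{X'}):\ X'\text{ is simple and }X\text{ is a function of }X'\}.
\]
The readouts will be built from $\theta$ by finitely many applications of $\sW$. Define increasing $\sigma$-algebras by
\[
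\cR_0=\sigma(\theta),\qquad \cR_{l+1}=\sigma(\theta,\ \sW1_B:B\in\cR_l).
\]
Let $\cA=\bigcup_l\cR_l$ and $\cR=\sigma(\cA)$. Let $\cD$ be the set of simple real variables whose level sets belong to $\cA$.

\begin{lemma}\label{cost}
For simple $f,X,Y$, the following hold.
\begin{enumerate}
\item $\sD(f)\le\cost(f)\le H(f|\Theta)$, and a function of $X$ has cost at most $\cost(X)$.
\item $\cost(X,Y)\le\cost(X)+\cost(Y)$.
\item $\cost(X,Y)\le\cost(X)+H(Y|\cG_X)$.
\item $\cost(f)=0$ if $f\in\cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from Lemma \ref{field} and the definition. By linearity of $\sW$, refining a variable enlarges its $\sigma$-algebra $\cG$. If $X'$ and $Y'$ refine $X$ and $Y$, then using $(X',Y')$ and $(X',Y)$ in the infimum gives (2) and (3).

For (4), we use induction on $l$. If $f$ is $\cR_0$-measurable, then $H(f|\Theta)=0$. If $f$ is $\cR_{l+1}$-measurable, then it is determined by $\theta$ and countably many $\sW1_B$ with $B\in\cR_l$. By martingale convergence, $H(f|\cG_X)$ can be made arbitrarily small with $X$ simple and $\cR_l$-measurable. Now apply (3).
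\end{proof}

\subsection{The mean-field equation}

For an $A$-valued variable $s$ and $u\in[-1,1]^d$, put $\Phi_u(s)=\phi(\sW s+v\cdot u+b)$. An \emph{orbit} is a sequence $(s_t)_{t\ge0}$ of $A$-valued variables with $s_t=\Phi_{u_t}(s_{t-1})$. Since $\Phi_u(s)$ is $\cG_s$-measurable, appending it to a tuple that contains $s$ does not increase the cost. Thus every orbit satisfies
\begin{equation}\label{orbitcost}
\cost(s_0,\dots,s_T)\le\log k\quad\text{for all }T .
\end{equation}
We also have
\begin{equation}\label{inputcont}
\sup_s\sP\big(\Phi_{u'}(s)\ne\Phi_u(s)\big)\to0\quad\text{as }u'\to u .
\end{equation}
Indeed, $\sup_h\mu(\phi(h+v\cdot u'+b)\ne\phi(h+v\cdot u+b))\to0$, because $v\cdot u+b$ has no atoms. Since $\sD(s)\le\log k$, inequality (\ref{event}) gives (\ref{inputcont}).

Let $(x^r)_{r\ge1}$ take values in a fixed finite subset of $\R^p$. We write $x^r\Rightarrow\pi$ if $1_{x^r=\beta}\wto\pi(\beta)$ for every value $\beta$. The limit $\pi$ assigns a probability vector to each neuron. We call the sequence \emph{cheap} if
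\[
\sup_{r_1,\dots,r_R}\cost(x^{r_1},\dots,x^{r_R})=o(R)\quad\text{as }R\to\infty .
\]
A bounded Borel function $\psi(\theta,h)$ is \emph{admissible} if, for each $h$, it is continuous at $(\theta,h)$ for $\mu$-almost every $\theta$. Bounded continuous functions are admissible. So are functions of finitely many expressions $\phi(h_l+v\cdot u_l+b)$, and products of admissible functions.

\begin{lemma}\label{compare}
Let $(x^r)$ be cheap and let $\psi$ be admissible.
\begin{enumerate}
\item If $(y^r)$ is cheap, $x^r\Rightarrow\pi$ and $y^r\Rightarrow\pi$, then $\psi(\theta,\sW x^r)-\psi(\theta,\sW y^r)\wto0$.
\item If $\psi\ge0$ and $\psi(\theta,\sW x^r)\wto Y$, then $1_{U^r\le Z}\,\psi(\theta,\sW x^r)\wto ZY$ for every variable $Z$ with values in $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $|\psi|\le1/2$. Suppose (1) fails. After passing to a subsequence, there are $\varepsilon>0$ and a variable $Y'$ with $|Y'|\le1$ such that
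\[
\sE[Y'\psi(\theta,\sW x^r)]-\sE[Y'\psi(\theta,\sW y^{r'})]\ge2\varepsilon\quad\text{for all }r,r'.
\]
Fix $R$, and put
\[
z=(x^{r_1},\dots,x^{r_R},y^{r_{R+1}},\dots,y^{r_{2R}}),\qquad
S(\theta,h)=\frac1R\sum_{l=1}^R\big(\psi(\theta,h_l)-\psi(\theta,h_{R+l})\big).
\]
Since $|S|\le1$ and $\sE|S(\theta,\sW z)|\ge2\varepsilon$, we have $\sP(|S(\theta,\sW z)|\ge\varepsilon)\ge\varepsilon$ for every choice of the indices.

Let the indices tend to infinity one after another, starting with the last. Then $\sP(z=\beta)$ tends to $\sE\prod_l\pi(\beta_l)$, which is symmetric in $\beta_1,\dots,\beta_{2R}$. Hence $\Gamma_z$ tends to a law $\Gamma$ under which $h_1,\dots,h_{2R}$ are exchangeable. Swapping $h_l$ and $h_{R+l}$ independently with probability $1/2$ preserves $\mu\otimes\Gamma$ and gives the terms of $S$ independent signs. By Hoeffding's inequality, $(\mu\otimes\Gamma)(|S|\ge\varepsilon)\le2e^{-R\varepsilon^2/2}$. As $S$ is admissible, we can choose the indices so that $(\mu\otimes\Gamma_z)(|S|\ge\varepsilon)\le3e^{-R\varepsilon^2/2}$. Now (\ref{event}) and Lemma \ref{cost} give
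\[
\varepsilon(R\varepsilon^2/2-\log3)\le\sD(z)+\log2=o(R),
\]
which is false for large $R$.

For (2), first let $Z$ be constant. We claim that $(1_{U^r\le Z}-Z)\psi(\theta,\sW x^r)\wto0$. Otherwise, as above, the average of the first $R$ terms of some subsequence has modulus at least $\varepsilon$ with $\sP$-probability at least $\varepsilon$, for all $R$. Under the reference law $\bar\mu\otimes\Gamma_{(x^{r_1},\dots,x^{r_R})}$, the $U^r$ are i.i.d.\ and independent of $(\theta,h)$. So the same event has reference probability at most $2e^{-R\varepsilon^2/2}$, and (\ref{event}) again gives a contradiction. This proves (2) for constant $Z$, and hence for simple $Z$. For general $Z$, approximate it uniformly from above and below by simple variables, and test against non-negative functions.
\end{proof}

Let $\pi$ be a random probability vector on $A$ and let $f\in\cD$. Denote by $\Gamma_{\pi,f}$ the law on $\R^2$ with characteristic function
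\[
(\lambda,\lambda')\mapsto\exp\Big(-\sE\sum_{\alpha\in A}\pi(\alpha)\Psi(\lambda\alpha+\lambda'f)\Big).
\]

\begin{definition}[Mean-field equation]
A triple $(\pi,u,\pi')$ satisfies the \emph{mean-field equation} if
\begin{equation}\label{mf}
\sE[\chi(\theta,\sW f)\,\pi'(\alpha)]=\iint\chi(\theta,h')\,1_{\phi(h+v\cdot u+b)=\alpha}\ \mu(d\theta)\,\Gamma_{\pi,f}(dh,dh')
\end{equation}
for all $f\in\cD$, $\alpha\in A$ and bounded continuous $\chi$.
\end{definition}

The equation is unchanged when $\pi$ and $\pi'$ are replaced by their conditional expectations given $\cR$. The next proposition shows that recurrence alone forces it.

\begin{proposition}\label{recurrent}
Let $(s_t)$ be an orbit with inputs $(u_t)$. Suppose that $s_{t_r+j}\Rightarrow\pi_j$ and $u_{t_r+j}\to\bar u_j$ as $r\to\infty$, for every $j\ge0$. If $\pi_j\wto\pi_0$ along some sequence $j\to\infty$, then $(\pi_0,\bar u_1,\pi_1)$ satisfies the mean-field equation.
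\end{proposition}
\begin{proof}
We construct a second family of orbits that has the same limits and vanishing cost.

\textbf{Step 1}: Round the limit at random.

For a probability vector $\pi$ on $A$, put $\pi[l]=\pi(\alpha_1)+\dots+\pi(\alpha_l)$. Let $\zeta(\pi,U)=\alpha_l$, where $l$ is the least index with $U\le\pi[l]$. Define
\[
y_0^r=\zeta(\pi_0,U^r),\qquad y_j^r=\Phi_{\bar u_j}(y_{j-1}^r)\quad(j\ge1).
\]
Given $\Theta$, the tuple $(y_0^{r_1},\dots,y_0^{r_R})$ is determined by the positions of $\pi_0[1],\dots,\pi_0[k]$ among $U^{r_1},\dots,U^{r_R}$. Its cost is therefore at most $k\log(R+1)$. Updates do not increase the cost, so the sequence $(y_0^r,\dots,y_L^r)_{r\ge1}$ is cheap for every $L$. By (\ref{orbitcost}), each sequence $(s_{t_r+j})_{r\ge1}$ is cheap too.

Lemma \ref{compare}(2) with $\psi=1$ gives $y_0^r\Rightarrow\pi_0$. By induction, Lemma \ref{compare}(1) and (\ref{inputcont}) give $y_j^r\Rightarrow\pi_j$ for all $j$.

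\textbf{Step 2}: Show that different times decouple.

We claim that
\begin{equation}\label{pairs}
(y_j^r,y_l^r)\Rightarrow\pi_j\otimes\pi_l\quad\text{for }0\le j<l .
\end{equation}
For $j=0$, apply Lemma \ref{compare}(2) with $x^r=y_{l-1}^r$, with $\psi=1_{\phi(h+v\cdot\bar u_l+b)=\alpha}$, and with $Z$ equal to each cumulative sum of $\pi_0$.

Suppose (\ref{pairs}) holds for $(j,l)$. Letting first $r'\to\infty$ and then $r\to\infty$, we have
\[
(y_j^r,y_l^{r'})\Rightarrow\pi_j\otimes\pi_l,\qquad (y_{j+1}^r,y_{l+1}^{r'})\Rightarrow\pi_{j+1}\otimes\pi_{l+1}.
\]
All the indicators involved lie in a bounded subset of a separable subspace of $L^2$, where the weak topology is metrizable. So both limits also hold along a suitable diagonal $r'=r'(r)$. The sequences $(y_j^r,y_l^r)$ and $(y_j^r,y_l^{r'(r)})$ are cheap and have the same limit. By Lemma \ref{compare}(1), their updates have the same limit. This is (\ref{pairs}) for $(j+1,l+1)$.

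\textbf{Step 3}: Recover the initial state from the future.

Fix $\eta>0$. By the recurrence hypothesis and the Banach--Saks theorem, there are $1\le j_1<j_2<\cdots$ such that $K^{-1}\sum_{l\le K}\pi_{j_l}\to\pi_0$ in $L^2$. Let $\hat\pi^r$ be the empirical distribution of $y_{j_1}^r,\dots,y_{j_K}^r$. By (\ref{pairs}), for each $\alpha$ the variables $1_{y_j^r=\alpha}-\pi_j(\alpha)$ with distinct $j$ are asymptotically orthogonal. Hence
\[
\limsup_{r\to\infty}\Big\|\hat\pi^r(\alpha)-\frac1K\sum_{l\le K}\pi_{j_l}(\alpha)\Big\|_{L^2}\le K^{-1/2}.
\]
We can thus fix $K$ such that $\limsup_r\sP(\|\hat\pi^r-\pi_0\|_1>\eta)\le\eta$.

If $\|\hat\pi^r-\pi_0\|_1\le\eta$ and $U^r$ is at distance more than $\eta$ from every $\pi_0[l]$, then $\zeta(\hat\pi^r,U^r)=y_0^r$. Lemma \ref{compare}(2) with $\psi=1$ shows that $\limsup_r\sP(|U^r-\pi_0[l]|\le\eta)\le2\eta$. Therefore
\[
\limsup_{r\to\infty}\sP\big(\zeta(\hat\pi^r,U^r)\ne y_0^r\big)\le(2k+1)\eta .
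\]
Let $X=(y_0^r,y_1^r,\dots,y_{j_K}^r)$. Every entry of $X$ except the first is $\cG_X$-measurable, and hence so is $\zeta(\hat\pi^r,U^r)$. It follows that
\[
\cost(y_0^r)\le H(X|\cG_X)\le H\big(y_0^r\,\big|\,\zeta(\hat\pi^r,U^r)\big).
\]
Since $\eta$ is arbitrary, Fano's inequality gives $\cost(y_0^r)\to0$.

\textbf{Step 4}: Identify the limit.

Let $f\in\cD$. By Lemma \ref{cost}, $\sD(y_0^r,f)\to0$. By Pinsker's inequality, the total variation distance between the law of $(\theta,\sW y_0^r,\sW f)$ and $\mu\otimes\Gamma_{(y_0^r,f)}$ tends to zero. Moreover, $\Gamma_{(y_0^r,f)}\to\Gamma_{\pi_0,f}$ weakly, because $y_0^r\Rightarrow\pi_0$. The integrand in (\ref{mf}) is admissible. Hence $\sE[\chi(\theta,\sW f)1_{y_1^r=\alpha}]$ converges to the right side of (\ref{mf}) with $(\pi,u)=(\pi_0,\bar u_1)$. It also converges to the left side with $\pi'=\pi_1$, by Step 1.
\end{proof}

\subsection{Universality of the mean-field system}

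Let $\cX$ be the set of sequences $x=(u_t,\pi_t)_{t\le0}$, with $u_t\in[-1,1]^d$ and $\pi_t$ an $\cR$-measurable probability vector on $A$, such that every triple $(\pi_{t-1},u_t,\pi_t)$ satisfies the mean-field equation. We use the weak $L^2$ topology for each $\pi_t$ and the product topology for sequences. The law $\Gamma_{\pi,f}$ depends continuously on the finitely many numbers $\sE[\pi(\alpha)1_{f=c}]$. The $\mu$-integral in (\ref{mf}) is a bounded continuous function of $(u,h,h')$. So (\ref{mf}) is a closed condition, and $\cX$ is a compact Hausdorff space. One input may correspond to many points of $\cX$.

The mean state is $m_t=\sum_\alpha\alpha\,\pi_t(\alpha)$. A bounded $\cR$-measurable variable $a$ defines a continuous \emph{readout} $x\mapsto\sE[am_0]$ on $\cX$.

\begin{proposition}\label{dense}
For every continuous $F^*$ and $\epsilon>0$, there is a bounded $\cR$-measurable $a$ such that $|\sE[am_0]-F^*(u)|\le\epsilon$ on $\cX$.
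\end{proposition}
\begin{proof}
Let $\cL\subseteq C(\cX)$ be the closure of the space of readouts, and let $\nu$ be a finite signed Radon measure that annihilates $\cL$. For a family $Y(\alpha)$, $\alpha\in A$, of bounded variables, we abbreviate
\[
\langle Y(\alpha)\rangle=\sE\sum_{\alpha\in A}\pi_{-1}(\alpha)Y(\alpha),\qquad q=\langle\alpha^2\rangle .
\]
These are continuous functions on $\cX$.

\textbf{Step 1}: Take the Fourier transform in the bias.

Let $f\in\cD$, and use the real and imaginary parts of $a=\chi_0(\theta)e^{\ii\sW f}$ with $\chi_0$ bounded and continuous. By (\ref{mf}), the bounded function
\[
(v,b)\mapsto\int_\cX\int\phi(h+v\cdot u_0+b)\,e^{\ii h'}\,\Gamma_{\pi_{-1},f}(dh,dh')\,d\nu
\]
is orthogonal to every $\chi_0$ in $L^2(\mu)$. So it vanishes almost everywhere on $O\times I$. Let $\kappa\in C_c^\infty(I)$, and write $\kappa(y)=\int\hat\kappa(\lambda)e^{-\ii\lambda y}d\lambda$. With $C(\lambda)=\sum_j\Delta_je^{-\ii\lambda\tau_j}$, we have
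\[
-\int\phi(z+b)\kappa'(b)\,db=\sum_j\Delta_j\kappa(\tau_j-z)=\int\hat\kappa(\lambda)C(\lambda)e^{\ii\lambda z}d\lambda .
\]
Consequently, for almost every $v\in O$, and by continuity for every $v\in O$,
\begin{equation}\label{fourier}
\int\hat\kappa(\lambda)C(\lambda)\int_\cX e^{\ii\lambda v\cdot u_0-\langle\Psi(\lambda\alpha+f)\rangle}\,d\nu\,d\lambda=0 .
\end{equation}

\textbf{Step 2}: Generate products.

Take $B_1,\dots,B_p\in\cA$, real numbers $c_1,\dots,c_p$, and disjoint intervals $I_1,\dots,I_p\subseteq[0,1)$ of lengths $z_1,\dots,z_p$. Put $\chi_l(y)=\Psi(y+c_l)-\Psi(y)$. Using the bias variable $b$ on $\Omega$, define
\[
f_K=\sum_{l=1}^pc_l\,1_{B_l}\,1_{\{Kb\bmod1\,\in\,I_l\}}\in\cD .
\]
For integrable $Y$, the measure $\sE[Y1_{b\in\,\cdot\,}]$ has a density. So $1_{\{Kb\bmod1\in I_l\}}\wto z_l$ as $K\to\infty$, by the Riemann--Lebesgue lemma. The summands of $f_K$ have disjoint supports, and hence
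\[
\langle\Psi(\lambda\alpha+f_K)\rangle\to\langle\Psi(\lambda\alpha)\rangle+\sum_lz_l\langle1_{B_l}\chi_l(\lambda\alpha)\rangle .
\]
Since $\operatorname{Re}\Psi\ge0$, we can pass to the limit in (\ref{fourier}). The resulting identity holds for all $z_l\ge0$ with $\sum_lz_l\le1$. Differentiate it once in each $z_l$ at the origin. This is allowed because $\Psi$ has polynomial growth and $\hat\kappa$ is a Schwartz function. We obtain, for every $p\ge0$,
\begin{equation}\label{products}
\int\hat\kappa(\lambda)C(\lambda)\int_\cX e^{\ii\lambda v\cdot u_0-\langle\Psi(\lambda\alpha)\rangle}\prod_{l=1}^p\langle1_{B_l}\chi_l(\lambda\alpha)\rangle\,d\nu\,d\lambda=0 .
\end{equation}

Let $\cV$ be the smallest complex vector space of functions that contains the constants and all $\Psi(\cdot+c)-\Psi$, and is closed under pointwise limits of sequences dominated by a polynomial. By linearity and dominated convergence, applied to one factor at a time, (\ref{products}) holds for all $\chi_1,\dots,\chi_p\in\cV$. If $\varrho$ is a Schwartz function with integral zero, then Riemann sums show that $\cV$ contains the smooth function
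\[
\Psi_\varrho(y)=\int\Psi(y+c)\varrho(c)\,dc .
\]
We can choose $\varrho$ with $\Psi_\varrho'(0)=1$. Otherwise $\Psi''=0$ as a distribution, and $\Psi$ would be affine. Subtracting a constant, we obtain a smooth $\chi\in\cV$ with $\chi(0)=0$ and $\chi'(0)=1$.

\textbf{Step 3}: Remove the integral over $\lambda$.

Put $\omega=1/2$ if the support of $\Pi$ contains a neighborhood of $0$, and $\omega=0$ otherwise. For $v\in O$, consider the continuous and polynomially bounded function
\[
Q_v(\lambda)=\int_\cX e^{\ii\lambda v\cdot u_0-\langle\Psi(\lambda\alpha)\rangle-\omega q\lambda^2}\prod_{l=1}^p\langle1_{B_l}\chi(\lambda\alpha)\rangle\,d\nu .
\]
We claim that $\int\hat\kappa CQ_v\,d\lambda=0$. For $\omega=0$, this is (\ref{products}). For $\omega=1/2$, let $w_0\ne0$ be in the support of $\Pi$. Choose $\varrho$ so that $R(w)=\int e^{\ii wc}\varrho(c)dc$ is a non-negative smooth bump around $w_0$, vanishing near $0$, with $\int R\,d\Pi=1$. All moments of $\varrho$ vanish, so (\ref{levy}) gives $\Psi_\varrho(y)=-\int e^{\ii wy}R(w)\Pi(dw)$. Shrinking the bump shows that $e^{\ii w_0y}$ belongs to $\cV$. Thus, for large $K$, we may insert into (\ref{products}) the additional factor $\langle\cos(\lambda\alpha/\sqrt K)\rangle^K$. It is bounded by one and converges to $e^{-q\lambda^2/2}$, which proves the claim.

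The claim says that the Fourier transform of $CQ_v$ vanishes on $I$ as a distribution. If $I=\R$, then $CQ_v=0$. Suppose instead that Assumption \ref{reach}(2) holds. By (\ref{mf}),
\[
q=\iint\phi(h+v'\cdot u_{-1}+b')^2\,\mu(dv',db')\,\Gamma_{\pi_{-2},0}(dh,dh').
\]
If $\pi_{-2}$ is concentrated on the value $0$, then $h=0$, and $q>0$ by (\ref{silent}). Otherwise, the law of $h$ has as a convolution factor either a non-degenerate Gaussian or a compound Poisson law whose jumps fill a symmetric pair of intervals. It then has full support, and again $q>0$. By compactness, $q$ is bounded away from zero on $\cX$. Since $g^2/2+\omega>0$, the function $Q_v$ has Gaussian decay. The Fourier transform of $CQ_v$ is therefore entire, and we again get $CQ_v=0$.

The zeros of $C$ are isolated, so $Q_v=0$ for all $v\in O$. For fixed $\lambda$, the expression $Q_v(\lambda)$ is entire in $v$. Hence $Q_v(\lambda)=0$ for all $v\in\R^d$ and $\lambda\in\R$.

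\textbf{Step 4}: Recover the input history.

Fix $\xi\in\R^d$. Letting $\lambda\to0$ in $\lambda^{-p}Q_{\xi/\lambda}(\lambda)=0$ gives
\[
\int_\cX e^{\ii\xi\cdot u_0}\prod_{l=1}^p\sE[1_{B_l}m_{-1}]\,d\nu=0 .
\]
By the Hahn--Banach theorem, $\cL$ contains the unital algebra generated by the functions $\cos(\xi\cdot u_0)$, $\sin(\xi\cdot u_0)$ and $\sE[1_Bm_{-1}]$ with $B\in\cA$. Since $\cA$ is an algebra of sets generating $\cR$, these functions separate any two points with different values of $(u_0,m_{-1})$.

On the other hand, every function in $\cL$ depends only on $m_0$. So two points of $\cX$ with the same $m_0$ have the same $(u_0,m_{-1})$. Deleting the last term of a sequence in $\cX$ gives another sequence in $\cX$. By induction, two points with the same $(u_0,m_{-1})$ therefore have the same input $u$. Thus $F^*(u)$ takes equal values at any two points that the algebra does not separate. By the Stone--Weierstrass theorem, it belongs to the closure of the algebra, and hence to $\cL$.
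\end{proof}

\subsection{Universality of echo state networks}

To combine the two propositions, we use a form of the Poincar\'e recurrence theorem. It is proved in the appendix.

\begin{lemma}\label{poincare}
Let $(p_t)_{t\ge0}$ be a sequence in a compact metric space, and let $\cT$ be a set of positive integers with positive lower density. There are $t_r\in\cT$ tending to infinity and points $(\bar p_j)_{j\in\Z}$ such that $p_{t_r+j}\to\bar p_j$ for all $j$, and every $\bar p_j$ is a limit point of $\bar p_l$ as $l\to+\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal E(n,N)$ be the event that the network of size $n$ has a readout with the stated properties.\footnote{This event is measurable after completion. For fixed $a$, the supremum of the left side of (\ref{bound}) is universally measurable, by the projection theorem. It is Lipschitz in $a$ on the cube $\|a\|_\infty\le N/n$, so its minimum there is an infimum over a countable set.} It increases with $N$. It suffices to show that, almost surely, there is an $N$ such that $\mathcal E(n,N)$ holds for all $n\ge N$. Suppose this fails for a realization that satisfies Lemma \ref{first}. Choose $n_N\ge N$ such that $\mathcal E(n_N,N)$ fails, and construct $\Omega$ from these sizes.

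\textbf{Step 1}: Choose the readout.

Take $a$ from Proposition \ref{dense} with accuracy $\epsilon/4$, and write $a=\Lim a_N$ with $|a_N|\le\|a\|_\infty$. For large $N$, the vector $a_N/n_N$ meets the norm constraint. So it violates (\ref{bound}) for some $T\ge N$, some input $u^N$ and some $(1/N)$-trajectory $s^N$. The errors are bounded by $M\|a\|_\infty+\sup|F^*|$. Hence there is $c\in(0,1)$, independent of $N$, such that at least $cT$ times in $[T]$ have error at least $\epsilon/2$. We call these times bad.

\textbf{Step 2}: Construct an orbit with many bad times.

Let $S(t)$ be the number of bad times in $[t]$ minus $ct/2$, and let $t_0$ minimize $S$ on $\{0,\dots,T\}$. Then $T-t_0\ge S(T)-S(t_0)\ge cN/2$. For every $L\le T-t_0$, at least $cL/2$ of the times $t_0+1,\dots,t_0+L$ are bad. Shift time so that $t_0=0$, and put $u_t=\Lim u_t^N$ for $t\in\Z$ and $s_t=\Lim s_t^N$ for $t\ge0$.

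The limit of the perturbations $e_t$ is almost surely zero, since $\sW s_{t-1}$ is finite. Also, $\sW s_{t-1}+v\cdot u_t+b$ almost surely avoids the jumps of $\phi$, because $\sD(s_{t-1})<\infty$. Hence $(s_t)$ is an orbit. By continuity of $F^*$, the set
\[
\cT=\{t\ge1:\ |\sE[as_t]-F(u)_t|\ge\epsilon/2\}
\]
has at least $cL/2$ elements in $[L]$ for every $L$.

\textbf{Step 3}: Pass to a recurrent limit.

The probability vectors on $A$ that are measurable with respect to $\sigma(s_t:t\ge0)$ form a compact metrizable set in the weak topology. Apply Lemma \ref{poincare} to $p_t=(u_t,(1_{s_t=\alpha})_{\alpha\in A})$. We obtain $t_r\in\cT$ with $u_{t_r+j}\to\bar u_j$ and $s_{t_r+j}\Rightarrow\pi_j$ for all $j\in\Z$, and each $\pi_j$ recurs. By Proposition \ref{recurrent}, every triple $(\pi_{j-1},\bar u_j,\pi_j)$ satisfies the mean-field equation. So $(\bar u_j,\sE[\pi_j|\cR])_{j\le0}$ is a point of $\cX$. Since $a$ is $\cR$-measurable, at this point we have
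\[
\big|\sE[am_0]-F^*((\bar u_j)_{j\le0})\big|=\lim_{r\to\infty}|\sE[as_{t_r}]-F(u)_{t_r}|\ge\epsilon/2 .
\]
This contradicts the choice of $a$.
\end{proof}

\begin{remark}
Fix weights for which the conclusion holds. If $(u_t,s_t)_{t\in\Z}$ is any stationary process solving (\ref{esn}), then taking expectations in (\ref{bound}) gives $\mathbb{E}|y_t-F(u)_t|^2\le\epsilon^2$ at each time $t$. This is the $L^2$ criterion of \cite{ggo}, here with one readout for all input laws and all stationary solutions.
\end{remark}

\section{Consequences for practical networks}

The tolerance in Theorem \ref{main} lets us treat the usual normalization by the spectral radius, although it makes the entries dependent.

\begin{corollary}\label{radius}
Let $\Xi$ be an $n\times n$ matrix with i.i.d.\ entries from a fixed law with mean zero and variance one, and let $r(\Xi)$ be its spectral radius. Let $V,b$ be independent of $\Xi$, sampled as in Assumption \ref{weights}, and suppose (\ref{silent}) holds. Then, for every $\rho>0$, the conclusion of Theorem \ref{main} holds for the exact trajectories of the network with $W=\rho\,\Xi/r(\Xi)$.
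\end{corollary}
\begin{proof}
Theorem \ref{main} applies to $W'=\rho\,\Xi/\sqrt n$. By \cite{bcg}, $r(\Xi)/\sqrt n\to1$ in probability. When $|\sqrt n/r(\Xi)-1|\le1/N$, every exact trajectory for $W$ is a $(1/N)$-trajectory for $W'$.
\end{proof}

The next two statements show that these networks are outside the scope of arguments based on stability. The proof of the first is in the appendix.

\begin{proposition}\label{noesp}
Suppose Assumptions \ref{weights} and \ref{reach} hold and the law of $W_{11}$ has no atoms. Then the probability that (\ref{esn}) has the echo state property tends to zero as $n\to\infty$.
\end{proposition}

\begin{remark}\label{bistable}
The weakened echo state property of \cite{ly} can fail as well. Let $\phi$ be the sign function with values $\pm1$, and let $W_{ij}=\bar g/n+\xi_{ij}/\sqrt n$, where $\Xi=(\xi_{ij})$, $V$ and $b$ have standard Gaussian entries. With high probability, $\|\Xi s/\sqrt n+Vu+b\|_2\le K\sqrt n$ for all $s\in A^n$ and all $u$, where $K$ depends only on $d$. Take $\bar g>4K$. If the average of $s$ is at least $1/2$, then at most $n/4$ neurons are negative after the update. So this set of states is invariant under all inputs, and so is its negative. By compactness, every input has two solutions that differ on at least $n/2$ neurons at all times. Theorem \ref{main} provides one readout that is accurate on both.
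\end{remark}

Although our readout is not explicit, it does not have to be known. Its small norm lets us apply the classical analysis of the least mean squares rule \cite{clw}.

\begin{corollary}\label{online}
On the event of Theorem \ref{main}, define $a_1=0$ and
\[
a_{t+1}=a_t-\frac1{nM^2}\big(a_t\cdot s_t-F(u)_t\big)s_t .
\]
Then, for every input, every $T\ge N$ and every $(1/N)$-trajectory,
\[
\frac1T\sum_{t=1}^T|a_t\cdot s_t-F(u)_t|^2\le4\epsilon^2+\frac{2N^2M^2}T .
\]
\end{corollary}
\begin{proof}
Put $z_t=a_t\cdot s_t-F(u)_t$ and $z_t^*=a\cdot s_t-F(u)_t$. Since $\|s_t\|_2^2\le nM^2$,
\[
nM^2\big(\|a_t-a\|_2^2-\|a_{t+1}-a\|_2^2\big)\ge z_t^2-2z_tz_t^*\ge\tfrac12z_t^2-2(z_t^*)^2 .
\]
Sum over $t$, and use (\ref{bound}) and $\|a\|_2^2\le N^2/n$.
\end{proof}

\section{Conclusions}

For quantized activations, directly sampled i.i.d.\ reservoirs with a linear readout are universal in time-averaged error, uniformly over inputs and solutions. This holds for dense, sparse and heavy-tailed weights at every scale. The state does not have to be a function of the input history. What the proof uses is the converse, that the input history is a function of the mean-field state.

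Several questions remain open. We have no bound on $N$, and we expect the choice of spectral radius and precision to matter greatly for it. We have not decided whether exceptional times can be excluded after a washout period, though we expect them to persist in dense chaotic networks. Finally, the decoupling in Proposition \ref{recurrent} uses that neurons have no internal memory. Leaky and integrate-and-fire neurons would need a further idea.

\appendix

\section*{Proof of Lemma \ref{poincare}}

Put $z_t=(p_t,1_\cT(t))$ for $t\ge0$ and $z_t=z_0$ for $t<0$. Let $S$ be the left shift on the compact metrizable space of two-sided sequences. Let $Q$ be a weak limit point of the measures $L^{-1}\sum_{t=1}^L\delta_{S^tz}$ as $L\to\infty$. It is shift-invariant and is carried by the limit points of $S^tz$ as $t\to\infty$. The sequences whose indicator at time $0$ equals one form a set $B$ that is both open and closed, so $Q(B)>0$.

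By the Poincar\'e recurrence theorem, $Q$-almost every sequence is a limit point of its own forward shifts. Choose such a sequence in $B$ that is also of the form $\lim_rS^{t_r}z$ with $t_r\to\infty$. Its first coordinates are the required points $\bar p_j$, and $t_r\in\cT$ for large $r$. \qed

\section*{Proof of Proposition \ref{noesp}}

Consider the constant inputs $u(\xi)=(\xi,0,\dots,0)$ with $\xi\in(-1,1)$. For $s\in A^n$, let $B_s$ be the set of $\xi$ for which $s$ is a fixed point. If the echo state property holds, then the unique solution for a constant input equals its own shift, so it is constant. Hence the sets $B_s$ partition $(-1,1)$.

Suppose at least two of them are nonempty. By connectedness, there are $s\ne s'$ and $\xi\in(-1,1)$ such that $\xi$ is a boundary point of both $B_s$ and $B_{s'}$. Then there are neurons $i,j$ and jump points $\tau,\tau'$ of $\phi$ such that
\[
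(Ws)_i+v_{i1}\xi+b_i=\tau,\qquad (Ws')_j+v_{j1}\xi+b_j=\tau' .
\]
If $i=j$, then $(W(s-s'))_i=\tau-\tau'$. This has probability zero, since the entries of $W$ are independent and atomless. If $i\ne j$, then the first equation almost surely determines $\xi$ from $W$ and $\theta_i$. The second then has probability zero, since $\theta_j$ has a density. There are only finitely many choices of $s,s',i,j,\tau,\tau'$.

So, outside a null event, the echo state property implies that one state is fixed for both $u(1/2)$ and $u(-1/2)$. This is incompatible with (\ref{bound}) for $\epsilon=1/4$ and the operator that returns the first coordinate of $u_t$. By Theorem \ref{main}, the probability of the echo state property tends to zero. \qed

\begin{thebibliography}{99}

\bibitem{jaeger} H. Jaeger, ``The `echo state' approach to analysing and training recurrent neural networks,'' GMD Report 148, 2001.

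\bibitem{guide} M. Luko\v{s}evi\v{c}ius, ``A practical guide to applying echo state networks,'' in \emph{Neural Networks: Tricks of the Trade}, 2nd ed. Springer, 2012.

\bibitem{go18} L. Grigoryeva and J.-P. Ortega, ``Echo state networks are universal,'' \emph{Neural Networks}, vol. 108, 2018.

\bibitem{go21} L. Gonon and J.-P. Ortega, ``Fading memory echo state networks are universal,'' \emph{Neural Networks}, vol. 138, 2021.

\bibitem{ggo} L. Gonon, L. Grigoryeva, and J.-P. Ortega, ``Approximation bounds for random neural networks and reservoir systems,'' \emph{Ann. Appl. Probab.}, vol. 33, 2023.

\bibitem{ly} Z. Li and Y. Yang, ``Universality and approximation bounds for echo state networks with random weights,'' arXiv:2206.05669, 2022.

\bibitem{bn} N. Bertschinger and T. Natschl\"ager, ``Real-time computation at the edge of chaos in recurrent neural networks,'' \emph{Neural Comput.}, vol. 16, 2004.

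\bibitem{bsl} L. B\"using, B. Schrauwen, and R. Legenstein, ``Connectivity, dynamics, and memory in reservoir computing with binary and analog neurons,'' \emph{Neural Comput.}, vol. 22, 2010.

\bibitem{vla} P. Verzelli, L. Livi, and C. Alippi, ``A characterization of the edge of criticality in binary echo state networks,'' arXiv:1810.01742, 2018.

\bibitem{amari} S. Amari, ``A method of statistical neurodynamics,'' \emph{Kybernetik}, vol. 14, 1974.

\bibitem{keup} C. Keup, T. K\"uhn, D. Dahmen, and M. Helias, ``Transient chaotic dimensionality expansion by recurrent networks,'' \emph{Phys. Rev. X}, vol. 11, 2021.

\bibitem{bauer} J. Bauer, C. Keup, J. Kadmon, and M. Helias, ``Discrete signaling mediates chaotic regularization in recurrent neural networks,'' arXiv:2606.04426, 2026.

\bibitem{dp} B. Derrida and Y. Pomeau, ``Random networks of automata: a simple annealed approximation,'' \emph{Europhys. Lett.}, vol. 1, 1986.

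\bibitem{ayk} S. Amari, K. Yoshida, and K. Kanatani, ``A mathematical foundation for statistical neurodynamics,'' \emph{SIAM J. Appl. Math.}, vol. 33, 1977.

\bibitem{ms} O. Moynot and M. Samuelides, ``Large deviations and mean-field theory for asymmetric random recurrent neural networks,'' \emph{Probab. Theory Related Fields}, vol. 123, 2002.

\bibitem{dong} J. Dong, R. Ohana, M. Rafayelyan, and F. Krzakala, ``Reservoir computing meets recurrent kernels and structured transforms,'' in \emph{NeurIPS}, 2020.

\bibitem{ehlers} P. J. Ehlers, H. I. Nurdin, and D. Soh, ``Stochastic reservoir computers,'' arXiv:2405.12382, 2024.

\bibitem{bowen} L. Bowen, ``The ergodic theory of free group actions: entropy and the $f$-invariant,'' \emph{Groups Geom. Dyn.}, vol. 4, 2010.

\bibitem{bs} \'A. Backhausz and B. Szegedy, ``On the almost eigenvectors of random regular graphs,'' \emph{Ann. Probab.}, vol. 47, 2019.

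\bibitem{aldous} D. J. Aldous, ``Limit theorems for subsequences of arbitrarily-dependent sequences of random variables,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 40, 1977.

\bibitem{hornik} K. Hornik, ``Approximation capabilities of multilayer feedforward networks,'' \emph{Neural Networks}, vol. 4, 1991.

\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.

\bibitem{loeb} P. A. Loeb, ``Conversion from nonstandard to standard measure spaces and applications in probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 211, 1975.

\bibitem{es} G. Elek and B. Szegedy, ``A measure-theoretic approach to the theory of dense hypergraphs,'' \emph{Adv. Math.}, vol. 231, 2012.

\bibitem{bcg} C. Bordenave, D. Chafa\"i, and D. Garc\'ia-Zelada, ``Convergence of the spectral radius of a random matrix through its characteristic polynomial,'' \emph{Probab. Theory Related Fields}, vol. 182, 2022.

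\bibitem{clw} N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, ``Worst-case quadratic loss bounds for prediction using linear functions and gradient descent,'' \emph{IEEE Trans. Neural Netw.}, vol. 7, 1996.

\end{thebibliography}

\end{document}
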